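# Approximation thresholds for polytope neural networks

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

How deep must a neural network be to compute a given convex function, when its width is free but it may not subtract? With subtraction, depth is hardly an obstacle. The logarithmic lower bound conjectured by Hertrich et al. [10] was refuted in [5], and two hidden ReLU layers are now known to represent every continuous piecewise linear function (see the account in [4]). Without subtraction, the question concerns the following classes of polytopes, studied by Valerdi [18, 19].

**Definition 1.** *Let $\Delta(0)$ consist of single points, and let $\Delta(m)$ consist of all finite Minkowski sums of polytopes $\operatorname{conv}\{A,A'\}$ with $A,A'\in\Delta(m-1)$. The depth $d(P)$ is the least $m$ with $P\in\Delta(m)$.*

**Definition 2.** *For $\alpha\ge1$, a polytope $Q$ is an $\alpha$-approximation of $P$ if $Q\subset P\subset\alpha Q+w$ for some vector $w$. The least depth of an $\alpha$-approximation of $P$ is denoted by $d_\alpha(P)$.*

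Thus $d_1=d$, and $d_\alpha(P)$ is the least depth within Banach–Mazur distance $\alpha$ of $P$. Write $h_P(x)=\max_{z\in P}\langle x,z\rangle$. The functions $h_Q$ with $Q\in\Delta(m)$ are those computed from linear forms by $m$ layers of binary maxima and nonnegative combinations. This model includes input convex neural networks [2] without biases. When $P$ is the polytope of an optimization problem, $h_P$ is its optimal value and $\alpha$ plays the role of an approximation ratio.

Valerdi proved that a clique with $p$ vertices in the graph of $P$ forces $d(P)\ge\lceil\log_2p\rceil$, which determines the depth of simplices and cyclic polytopes. This argument is specific to exact representation, and for the spanning tree polytope of $K_n$ it gives only $O(\log n)$. Approximation was studied by Bakaev, Brunck and Yehudayoff [6] and by Bakaev and Yehudayoff [7]. They showed that simplices stay hard to approximate, but their bounds are at most logarithmic in the dimension.

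Exponential lower bounds are known for the *size* of monotone networks [11, 12], including for the exact assignment problem, and for approximating tropical circuits [13]. Monotone Boolean circuits of fan-in two need linear depth for matching [16]. In Definition 1, by contrast, sums of any length are free.

We find the exact ratio at which the depth jumps from logarithmic to linear, for a large family of optimization problems at once.

- Fix any class of graphs closed under subgraphs and disjoint unions, and let $P_n$ be the convex hull of its members on $n$ vertices. There is a threshold $\alpha^*\in[1,\infty]$ such that
$$d_\alpha(P_n)=\Omega(n)\quad\text{if }\alpha<\alpha^*,\qquad d_\alpha(P_n)=O(\log n)\quad\text{if }\alpha>\alpha^*.$$
The threshold is the best ratio of Minkowski sums in which each summand uses only the edges at one vertex (Theorem 12).

- For the spanning tree polytope $T_n$ the threshold is $2$. We have $d_2(T_n)\le\lceil\log_2(n-1)\rceil$, while $d_\alpha(T_n)=\Theta(n)$ for every fixed $1\le\alpha<2$ (Corollary 13).

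- For the Birkhoff polytope $B_n$ of the assignment problem, every constant ratio requires linear depth. More precisely (Theorem 17),
$$d_\alpha(B_n)=\Theta(n/\alpha^2)\qquad\text{uniformly for }1\le\alpha\le\sqrt{n/\log_2 n}.$$

The lower bounds treat a network as a game, in which chance selects a summand and a player selects a side of a convex hull. This view is borrowed from interactive proofs with a laconic prover [9]. The main step is to arrange the game so that the right-hand sides of valid inequalities form a martingale that never jumps over a prescribed level.

## 2 Basic properties

We use the following facts from [18, Propositions 4–7]. A Minkowski sum has depth at most the largest depth of its terms. Faces and affine images of $P$ have depth at most $d(P)$. The convex hull of $k$ polytopes of depth at most $m$ has depth at most $m+\lceil\log_2k\rceil$.

The ambient space is $\mathbb R^E$ for a finite set $E$. We write $1_e$ for a unit vector, identify subsets of $E$ with their indicator vectors, and compare vectors coordinatewise. All random objects take finitely many values. The expectation of a random polytope is the corresponding weighted Minkowski sum.

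A polytope $P\subset\mathbb R^E_{\ge0}$ is *down-closed* if $0\le z'\le z\in P$ implies $z'\in P$. This property is preserved by sums and convex hulls, and taking the down-closure commutes with sums. A polytope $R\subset\mathbb R^E_{\ge0}$ lies in a down-closed $P$ exactly when $h_R(x)\le h_P(x)$ for all $x\ge0$.

We first dispose of the translation in Definition 2.

**Proposition 3.** *If $Q$ is an $\alpha$-approximation of $P\subset\mathbb R^E_{\ge0}$, then $h_Q(x)\ge h_P(x)/\alpha$ for all $x\ge0$.*

*Proof.* Let $\mu_e\ge0$ be the minimum of the coordinate $e$ on $P$. From $P\subset\alpha Q+w\subset\alpha P+w$ we get $\mu_e\ge\alpha\mu_e+w_e$, so $w\le0$. Hence $h_P(x)\le\alpha h_Q(x)+\langle x,w\rangle\le\alpha h_Q(x)$. $\square$

To describe the game, fix finitely many vectors $a_i\in\mathbb R^E_{\ge0}$, $i\in I$, and weights $\rho_i>0$ with sum $1$, such that $\bar a=\sum_i\rho_ia_i$ is strictly positive. Put $\rho(S)=\sum_{i\in S}\rho_i$. For $r\in\mathbb R^I_{\ge0}$ let
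$$C(r)=\{z\ge0:\ \langle a_i,z\rangle\le r_i\text{ for all }i\in I\}.$$
We call $r_i$ the *capacity* of $i$. A *position* is a pair $(Q,r)$ in which $\sum_i\rho_ir_i=1$ and $Q\subset C(r)$ is a nonempty polytope. A number $K>1$ is *admissible* if $a_{i,e}\ge K\bar a_e$ whenever $a_{i,e}>0$.

A *game* is a finite rooted tree labelled by positions, with two kinds of inner nodes.

- At a *chance node*, the children carry probabilities, and $(Q,r)$ is the expectation of their labels.
- At a *choice node*, there are two children, labelled $(A,r)$ and $(A',r)$, and $Q=\operatorname{conv}\{A,A'\}$.

**Lemma 4.** *Let $Q\in\Delta(m)$ satisfy $Q\subset C(\mathbf 1)$, and let $K$ be admissible. There is a game with root $(Q,\mathbf 1)$ such that:*

*(a) every path from the root to a leaf has exactly $m$ choice nodes;*

*(b) every leaf has a label $(\{z\},r)$ with $r_i\ge K$ whenever $\langle a_i,z\rangle>0$;*

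*(c) for every $i$ and every path from the root, the first node with $r_i\ge K$, if any, has $r_i=K$.*

*Proof.* We first obtain (a) and (b) from an arbitrary position $(Q,r)$ with $Q\in\Delta(m)$, by induction on $m$.

If $Q=\{z\}$, use one chance node. For each $e$ with $z_e>0$, give it a child of probability $z_e\bar a_e$, with polytope $\{1_e/\bar a_e\}$ and capacities $a_{i,e}/\bar a_e$. Put $s_i=r_i-\langle a_i,z\rangle\ge0$ and $\lambda=\sum_i\rho_is_i=1-\langle\bar a,z\rangle$. If $\lambda>0$, add the child $(\{0\},s/\lambda)$ with probability $\lambda$. These labels average to $(Q,r)$, and (b) follows from admissibility.

For $m\ge1$, write $Q=\sum_{j=1}^pR_j$, where $R_j=\operatorname{conv}\{A_j,A_j'\}$ and $A_j,A_j'\in\Delta(m-1)$. Let $\ell_j$ be the vector of coordinatewise minima of $R_j$. Then $\ell=\sum_j\ell_j$ is the corresponding vector for $Q$, so $\ell\ge0$. Translating $A_j$ and $A_j'$ by $\ell/p-\ell_j$ leaves $Q$ unchanged and puts every $R_j$ in the nonnegative orthant. Now set
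$$s_{j,i}=h_{R_j}(a_i)+\frac{r_i-h_Q(a_i)}p,\qquad \lambda_j=\sum_i\rho_is_{j,i}.$$
Support functions are additive, so $\sum_js_j=r$ and $\sum_j\lambda_j=1$. Moreover, $R_j\subset C(s_j)$. If $\lambda_j=0$, then $R_j=\{0\}$, and we discard it. Make $(Q,r)$ a chance node with children $(R_j/\lambda_j,s_j/\lambda_j)$ of probabilities $\lambda_j$. Make each child a choice node between $A_j/\lambda_j$ and $A_j'/\lambda_j$, and apply the induction hypothesis.

To obtain (c), we refine the chance nodes from the root downwards, in the manner of pipage rounding [1]. Consider a chance node whose children have labels $(Q_j,r^j)$. Every probability vector $\mu$ on these children defines a position
$$\Big(\sum_j\mu_jQ_j,\ \sum_j\mu_jr^j\Big).$$
We replace the node by a tree of chance nodes with such labels, starting from its original probability vector.

At a node $\mu$ of this tree, call $i$ *marked* if its capacity is at least $K$ there or at an ancestor in the whole game. If $\mu$ is concentrated on one child, continue with a copy of that child's subtree. Otherwise, choose $j\ne j'$ in its support. Consider the numbers $\theta$ for which $\mu+\theta(1_j-1_{j'})$ is nonnegative and gives capacity at most $K$ to every unmarked index. They form a compact interval with $0$ in its interior. Take its two endpoints as the children, with the probabilities that give $\theta$ mean zero.

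At each endpoint, either the support has become smaller or a new index is marked. Hence the replacement is finite. No index is marked at the root, choice nodes do not change capacities, and no unmarked capacity rises above $K$ in one step. This proves (c), and (a) and (b) are preserved. $\square$

For the rest of this section, fix such a game. A *strategy* selects a child at every choice node. It determines a random *play*, ending at a leaf $\gamma$ with point $z$. Write $Q(\tau)$ for the polytope at time $\tau$.

Under every strategy, each capacity is a nonnegative martingale, and the value of the support function at a fixed $x$ is a supermartingale. The latter is a martingale under the *greedy strategy for $x$*, which selects the child with the larger value. For that strategy,
$$\mathbb E\langle x,z\rangle=h_Q(x).\tag{1}$$
Now let $x\ge0$, and let $\tau$ be a stopping time such that $\langle x,z\rangle=0$ whenever $\tau=\infty$. Optional stopping gives, under every strategy,
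$$\mathbb E\langle x,z\rangle\ \le\ \mathbb E\big[h_{Q(\tau)}(x);\ \tau<\infty\big]\ \le\ h_Q(x).\tag{2}$$

For $\kappa>0$, let $S_\kappa=S_\kappa(\gamma)$ be the set of indices whose capacity is at least $\kappa$ at some time during the play. No strategy can make this set large.

**Lemma 5.** *Under every strategy, $\Pr[i\in S_\kappa]\le1/\kappa$ for all $i$, and $\mathbb E\,\rho(S_\kappa)^2\le2/\kappa^2$.*

*Proof.* The first bound is the maximal inequality for a nonnegative martingale starting at $1$. Let $\tau_i$ be the first time the capacity of $i$ is at least $\kappa$. Then
$$\rho(S_\kappa)^2\le2\sum_{j\in S_\kappa}\rho_j\,\rho\big(\{i:\tau_j\le\tau_i<\infty\}\big).$$
Condition on the node reached at time $\tau_j$, and let $r$ be its capacity vector. By the maximal inequality, the last factor has conditional expectation at most $\sum_i\rho_ir_i/\kappa=1/\kappa$. The second bound now follows from the first. $\square$

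The next lemma expresses that a play reveals at most $m$ bits about the player's input. It is the usual change of measure argument from adaptive data analysis [17].

**Lemma 6.** *Draw a random variable $\omega$, and then play a strategy depending on $\omega$. For a real function $F$, put $Z(\gamma)=\sum_{\omega'}\Pr[\omega=\omega']\,e^{F(\omega',\gamma)}$. Then*
$$\mathbb E\,F(\omega,\gamma)\le m\ln2+\mathbb E\ln Z(\gamma).$$

*Proof.* Let $p(\gamma)$ be the product of the chance probabilities on the path to $\gamma$. Making every choice with a fair coin shows that $\sum_\gamma p(\gamma)=2^m$. In the given experiment, the pair $(\omega',\gamma)$ has probability at most $\Pr[\omega=\omega']\,p(\gamma)$. Therefore $\mathbb E[e^{F(\omega,\gamma)}/Z(\gamma)]\le2^m$, and Jensen's inequality finishes the proof. $\square$

The payoff $\langle x,z\rangle$ may be huge on rare plays, so a few bits can have a large effect on it. We obtain a lower bound on $m$ whenever it can be replaced by a bounded payoff.

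**Proposition 7.** *Let $\xi$ be a random variable, and assign to each of its values $s$ a vector $x_s$ and numbers $\Phi(s,\gamma)\in[0,L]$. Suppose that, under every strategy,*

*(i) $\mathbb E\langle x_s,z\rangle\le\mathbb E\,\Phi(s,\gamma)$ for every $s$;*

*(ii) $\mathbb E\,\Phi(\xi,\gamma)\le\beta$ when $\xi$ is independent of the play.*

*Then, for independent copies $\xi_1,\dots,\xi_q$ of $\xi$ and $0<\eta\le1$,*
$$\mathbb E\,h_Q(x_{\xi_1}+\dots+x_{\xi_q})\le(1+\eta)q\beta+\frac{Lm}\eta.$$

*Proof.* Let $\omega=(\xi_1,\dots,\xi_q)$, and play greedily for $\sum_kx_{\xi_k}$. By (1) and (i), applied for each fixed $\omega$, the left side is at most $\mathbb E\sum_k\Phi(\xi_k,\gamma)$.

Apply Lemma 6 to $F=(\eta/L)\sum_k\Phi(\xi_k,\gamma)$. Put $\bar\Phi(\gamma)=\sum_s\Pr[\xi=s]\,\Phi(s,\gamma)$. Since $e^u\le1+(1+\eta)u$ for $0\le u\le\eta$, independence gives
$$\ln Z(\gamma)\le q(1+\eta)\frac\eta L\,\bar\Phi(\gamma).$$
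Finally, $\mathbb E\,\bar\Phi(\gamma)\le\beta$ by (ii), again applied for each fixed $\omega$. $\square$

## 3 Main results

Let $\mathcal G$ be a class of finite simple graphs that contains an edge and is closed under isomorphisms, subgraphs and disjoint unions. Forests, bipartite graphs, planar graphs and matchings are examples. Let $P_n\subset[0,1]^{E(K_n)}$ be the convex hull of the members of $\mathcal G$ with vertex set $[n]$. This polytope is down-closed and contains the unit vectors.

**Definition 8.** *A polytope in $\mathbb R^{E(K_t)}$ is local if it has the form $\sum_{v\in[t]}R_v$, where $R_v$ is a polytope of nonnegative vectors supported on the edges at $v$. Put*
$$\alpha_t=\inf\{\alpha:\ R\subset P_t\subset\alpha R\text{ for some local }R\},\qquad\alpha^*=\sup_{t\ge2}\alpha_t.$$

If local polytopes fail to reach a ratio, then one distribution of inputs defeats all of them.

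**Lemma 9.** *If $1\le\alpha<\alpha_t$, there are $\theta<1/\alpha$ and a random vector $y\ge0$ in $\mathbb R^{E(K_t)}$ such that $\mathbb E\,h_{P_t}(y)=1$ and $\mathbb E\,h_R(y)\le\theta$ for every local $R\subset P_t$.*

*Proof.* Choose $1/\alpha_t<\theta<1/\alpha$, and let $g_1,\dots,g_k$ be the vertices of $P_t$. Let $\mathcal C$ be the set of tuples $(w_1,\dots,w_k)$ of real vectors for which a single local polytope $R\subset P_t$ contains points $z_j\ge w_j$ for all $j$. This set is convex, since averages of local polytopes are local. It does not contain $(\theta g_1,\dots,\theta g_k)$, for otherwise the down-closure of $R$ would be a local polytope between $\theta P_t$ and $P_t$.

Hence there is a nonzero tuple $(y_1,\dots,y_k)$ with $\sum_j\langle y_j,w_j\rangle\le\theta\sum_j\langle y_j,g_j\rangle$ on $\mathcal C$. As $\mathcal C$ is closed under decreasing coordinates, every $y_j$ is nonnegative. Thus
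$$\sum_jh_R(y_j)\le\theta\sum_jh_{P_t}(y_j)$$
for every local $R\subset P_t$, and the right side is positive. Choose $j$ uniformly and rescale $y_j$. $\square$

We now show that a polytope of sublinear depth behaves like a local one on small random sets of vertices. Planting a small hard instance at random positions is an idea used for linear programs by Chan, Lee, Raghavendra and Steurer [8].

**Theorem 10.** *Let $1\le\alpha<\alpha^*$. There is $c>0$ such that, for all large $n$, every polytope $Q\subset P_n$ satisfying $h_Q(x)\ge h_{P_n}(x)/\alpha$ for all $x\ge0$ has $d(Q)\ge cn$.*

*Proof.* Choose $t$ with $\alpha<\alpha_t$, take $y$ and $\theta$ from Lemma 9, and let $Y$ be the largest value of $\|y\|_1$. Fix $K>1$ so large that
$$\beta:=\theta+2Yt^4K^{-1/5}<1/\alpha,$$
and put $\kappa=K^{4/5}$. None of these numbers depends on $n$.

Use $I=E=E(K_n)$, the vectors $a_e=1_e$, and uniform weights. Then $K$ is admissible once $\binom n2\ge K$. Let $m=d(Q)$, and take the game from Lemma 4.

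Let $\xi=(y,\iota)$, where $\iota:[t]\to[n]$ is a uniformly random injection independent of $y$. Call its image $X$ the *window*, and let $x_\xi$ be the copy of $y$ on the edges inside $X$. Let $\tau$ be the first time an edge inside $X$ has capacity at least $K$. Define
$$\Phi(\xi,\gamma)=\begin{cases}h_{Q(\tau)}(x_\xi)&\text{if }\tau<\infty,\\0&\text{otherwise.}\end{cases}$$
By Lemma 4(c), all edges inside $X$ have capacity at most $K$ at time $\tau$, so $0\le\Phi\le YK$. By Lemma 4(b), $z$ vanishes inside $X$ when $\tau=\infty$. Therefore (2) gives condition (i) of Proposition 7.

To verify (ii), fix a strategy, and for the moment fix $\iota$. Let $\nu$ be a node at which $\tau$ stops. Call $\nu$ *good* if the edges inside $X$ with capacity at least $\kappa$ at $\nu$ all contain some vertex $v$, and *bad* otherwise. For a good node, let $Q'_\nu$ be the coordinate projection of its polytope $Q_\nu$ onto the edges inside $X$ that contain $v$. For every $x\ge0$ supported inside $X$,
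$$h_{Q'_\nu}(x)\le h_{Q_\nu}(x)\le h_{Q'_\nu}(x)+\kappa\|x\|_1.\tag{3}$$
Identify $X$ with $[t]$ through $\iota$, and consider
$$R=\sum_{\nu\text{ good}}\Pr[\text{the play reaches }\nu]\;Q'_\nu.$$
Grouping the terms by their vertex $v$ shows that $R$ is local. By (3) and (2), we have $h_R(x)\le h_Q(x)\le h_{P_t}(x)$ for all $x\ge0$ supported inside $X$. Hence $R\subset P_t$.

The polytope $R$ does not depend on $y$, so Lemma 9 applies to it. Moreover, $\Pr[\tau<\infty]\le t^2/K$ by Lemma 5. Using (3), and averaging over $y$ and then over $\iota$, we obtain
$$\mathbb E\,\Phi(\xi,\gamma)\le\theta+Y\kappa\,\frac{t^2}K+YK\Pr[\tau\text{ stops at a bad node}].\tag{4}$$

A set of edges with no common vertex contains two disjoint edges or a triangle. So a bad node forces $S_\kappa$ to contain one of these configurations inside $X$. Fix the play and put $\phi=\rho(S_\kappa)$, so that $|S_\kappa|\le\phi n^2/2$. The graph $S_\kappa$ has at most $\phi^2n^4/8$ pairs of edges, and at most $(2|S_\kappa|)^{3/2}/6\le\phi^{3/2}n^3/6$ triangles. The window is independent of the play, and it contains $j$ given vertices with probability at most $(t/n)^j$. Thus it contains one of the configurations with probability at most
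$$\frac{t^4\phi^2}8+\frac{t^3\phi^{3/2}}6\le\frac{t^4\phi^{3/2}}2.$$
By Lemma 5, $\mathbb E\,\phi^{3/2}\le(2/\kappa^2)^{3/4}\le2\kappa^{-3/2}$. The probability in (4) is therefore at most $t^4K^{-6/5}$, and (4) gives $\mathbb E\,\Phi(\xi,\gamma)\le\beta$. This is (ii).

Finally, fix $0<\eta<1$ so small that $\delta=(1-\eta)/\alpha-(1+\eta)\beta$ is positive. Take $q=\lceil\eta n/t^2\rceil$ independent copies of $\xi$. Two windows meet with probability at most $t^2/n$. So each window is disjoint from all the others with probability at least $1-\eta$, independently of its copy of $y$. Since $\mathcal G$ is closed under disjoint unions,
$$\mathbb E\,h_{P_n}(x_{\xi_1}+\dots+x_{\xi_q})\ge(1-\eta)q.$$
The hypothesis on $Q$ and Proposition 7 now give $\delta q\le YKm/\eta$. Hence $m\ge\delta\eta^2n/(YKt^2)$. $\square$

The summands of a local polytope may themselves be deep. After symmetrization, however, they can be approximated in logarithmic depth.

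**Lemma 11.** *Let $A\subset[0,1]^N$ be a down-closed polytope invariant under permutations of the coordinates, and let $b$ be a positive integer. There is a down-closed polytope $A'\subset A$ of depth $O(b^2\log(N+1))$ such that, for every $z\in A$, some $z'\in A'$ satisfies $z'\ge z-(2/b)\mathbf 1$.*

*Proof.* For an integer $0\le k\le N$, let $H_k=\{z\in[0,1]^N:\sum_ez_e\le k\}$, and let $H_k(U)$ be its face of vectors supported on $U$. We first find a down-closed polytope $H_k'$ of depth at most $\lceil b^2\log_2(N+1)\rceil$ with
$$(1-1/b)H_k\subset H_k'\subset H_k.$$
If $k\le b^2$, take $H_k$ itself, which has at most $(N+1)^{b^2}$ vertices.

Otherwise, let $U$ contain each coordinate independently with probability $p=b^2/k$, and put $H_k'=p^{-1}\mathbb E\,H_{b^2}(U)$. Its points have coordinates at most $1$ and sum at most $k$, so $H_k'\subset H_k$. Given a set $J$ of size $k$, let $W=|J\cap U|$. Select from $H_{b^2}(U)$ the vector that spreads mass $\min\{W,b^2\}$ evenly over $J\cap U$. By symmetry, the resulting point of $H_k'$ is the indicator vector of $J$ multiplied by $\mathbb E\min\{W,b^2\}/b^2$. This factor is at least $1-1/b$, because $W$ has mean $b^2$ and standard deviation at most $b$. The remaining inclusion follows, as $H_k'$ is convex and down-closed.

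For $z\in A$ and $1\le j\le b$, let $k_j$ be the number of coordinates of $z$ that are at least $j/b$. The polytope $b^{-1}\sum_jH_{k_j}$ contains $\lfloor bz\rfloor/b$. It lies in $A$, since every nonnegative linear form is maximized on it at a rearrangement of $\lfloor bz\rfloor/b$. Let $A'$ be the convex hull of the polytopes $b^{-1}\sum_jH'_{k_j}$, over the at most $(N+1)^b$ tuples $(k_1,\dots,k_b)$ that occur. It has the required depth and contains $(1-1/b)\lfloor bz\rfloor/b\ge z-(2/b)\mathbf 1$. $\square$

**Theorem 12.** *For fixed $\alpha\ge1$, we have $d_\alpha(P_n)=\Omega(n)$ if $\alpha<\alpha^*$, and $d_\alpha(P_n)=O(\log n)$ if $\alpha>\alpha^*$. The constants depend only on $\mathcal G$ and $\alpha$.*

*Proof.* The first statement follows from Proposition 3 and Theorem 10.

For the second, fix $\alpha^*<\alpha'<\alpha$ and a positive integer $b$ with $1/\alpha'-4/b\ge1/\alpha$. For each $n$ there is a local polytope $R=\sum_vR_v$ with $R\subset P_n\subset\alpha'R$. Replace each $R_v$ by its down-closure, and average $R$ over all permutations of $[n]$. The inclusions are preserved, and the new summand at $v$ is invariant under permutations of the edges at $v$. It lies in the unit cube, because all the other summands contain $0$.

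Apply Lemma 11 to each summand, and let $Q$ be the sum of the results. Then $Q\subset P_n$ is down-closed and has depth $O(b^2\log n)$. Let $g$ be a vertex of $P_n$. We have $g/\alpha'\in R$, and each edge occurs in only two summands. So $Q$ contains a nonnegative point that is at least $1/\alpha'-4/b$ on every edge of $g$. Hence $g/\alpha\in Q$, and $P_n\subset\alpha Q$. $\square$

Theorem 12 reduces the location of the threshold to a question about local polytopes, which can be short to answer. We begin with the convex hull $T_n$ of the spanning trees of $K_n$.

**Corollary 13.** *For forests, $\alpha^*=2$. Moreover, $d_2(T_n)\le\lceil\log_2(n-1)\rceil$, while $d_\alpha(T_n)=\Theta(n)$ for every fixed $1\le\alpha<2$.*

*Proof.* For the ratio $2$ we use a version of Borůvka's step, in which each vertex picks one edge. Let
$$Q=\frac12\sum_{v=2}^n\Big(\operatorname{conv}\{1_{uv}:u<v\}+\operatorname{conv}\{1_{uv}:u=1\text{ or }u>v\}\Big).$$
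Selecting one edge from each simplex of the first kind gives a spanning tree, and the same holds for the second kind. So $Q\subset T_n$, and $d(Q)\le\lceil\log_2(n-1)\rceil$.

Root a spanning tree $T$ at the vertex $1$. The edge from $v$ to its parent occurs in one of the two simplices of $v$, and the edge from $v$ to $1$ occurs in both. Thus $Q$ contains $(T+s_1)/2$, where $s_u$ denotes the set of all edges at $u$. This proves $T_n\subset2Q-s_1$. The down-closure of $Q$ is local, so also $\alpha^*\le2$.

Conversely, suppose that $R=\sum_vR_v$ is local and $R\subset P_t\subset\alpha R$. We have $h_{R_u}(s_u)=h_{R_u}(\mathbf 1)$, and $h_{R_v}(s_u)=h_{R_v}(1_{uv})$ for $v\ne u$. Therefore
$$\frac{t(t-1)}\alpha\le\sum_uh_R(s_u)=h_R(\mathbf 1)+\sum_eh_R(1_e)\le(t-1)+\binom t2.$$
Hence $\alpha_t\ge2t/(t+2)$, and $\alpha^*=2$. Now $T_n\subset P_n$, and their support functions agree on nonnegative vectors. So Proposition 3 and Theorem 10 give $d_\alpha(T_n)=\Omega(n)$ for $\alpha<2$.

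It remains to show that $d(T_n)=O(n)$. Grouping the branches at a centroid splits any tree with $k\ge2$ edges into two subtrees that share one vertex and have at most $2k/3$ edges each. Hence $T_{k+1}$ is the convex hull of at most $3^{k+1}$ sums of two spanning tree polytopes, each on at most $2k/3+1$ vertices. This step costs depth $O(k)$, and the costs along the recursion decrease geometrically. $\square$

For bipartite graphs, $h_{P_n}(x)$ is the weight of a maximum cut when $x\ge0$. Here no network of sublinear depth improves by a constant on the ratio of a single layer.

**Corollary 14.** *For bipartite graphs, $d_2(P_n)=1$, while $d_\alpha(P_n)=\Theta(n)$ for every fixed $1\le\alpha<2$.*

*Proof.* The average of all cuts is $\frac12\mathbf 1$, so the box $[0,\frac12]^E$ is a $2$-approximation. Also, $P_n$ is the convex hull of $2^n$ boxes, so $d(P_n)\le n+1$.

Colour the vertices of $K_t$ with two colours uniformly at random. Let $y$ be the set of bichromatic edges and $y'$ its complement. On the edges at any one vertex, $y$ and $y'$ have the same distribution. Hence $\mathbb E\,h_R(y)=\mathbb E\,h_R(y')$ for every local $R$. On the other hand, $\mathbb E\,h_{P_t}(y)=t(t-1)/4$. A bipartite graph on $k$ vertices has at most $k^2/4$ edges, so $\mathbb E\,h_{P_t}(y')\le t(t+1)/8$. Thus $\alpha_t\ge2(t-1)/(t+1)$, and Theorem 12 applies. $\square$

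For matchings we can let $\alpha$ grow with $n$ and still obtain sharp bounds. Recall that the matching polytope of a bipartite graph consists of the nonnegative vectors with sum at most $1$ on the edges at each vertex. Let $M_n$ be the matching polytope of $K_{n,n}$. The Birkhoff polytope $B_n$ is its face of perfect matchings.

Given a regular bipartite graph with vertex set $V$, we now put the capacities on the vertices. Take $I=V$, let $a_v$ be the set of edges at $v$, and use uniform weights. Then $C(\mathbf 1)$ is the matching polytope, and every $1<K\le|V|/2$ is admissible.

For an edge $uv$, let $\tau$ be the first time by which the capacities of $u$ and $v$ have both reached $K$. If $\tau=\infty$, then $z_{uv}=0$ by Lemma 4(b). Otherwise, one of the two capacities equals $K$ at time $\tau$, by Lemma 4(c). So (2) gives, under every strategy,
$$\mathbb E\,z_{uv}\le K\Pr[u,v\in S_K].\tag{5}$$

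**Theorem 15.** *Let $Q\subset M_n$ have depth at most $m$, where $m\ge1$. For a uniformly random perfect matching $\pi$ of $K_{n,n}$,*
$$\mathbb E\,h_Q(\pi)\le\sqrt{12mn}.$$

*Proof.* Since $h_Q(\pi)\le n$, we may assume $m<n/12$. Then $K=\sqrt{3n/m}$ is admissible. Take the game from Lemma 4, draw $\pi$, and play greedily for it. Let $W(\pi,\gamma)$ be the number of edges of $\pi$ with both ends in $S_K(\gamma)$. By (1) and (5), $\mathbb E\,h_Q(\pi)\le K\,\mathbb E\,W$.

Fix a leaf $\gamma$, and suppose that $S_K(\gamma)$ has $k$ vertices on one side and $l$ on the other. For a fresh uniformly random perfect matching $\pi'$, counting its submatchings inside $S_K(\gamma)$ gives
$$\mathbb E_{\pi'}\,2^{W(\pi',\gamma)}=\sum_{j=0}^k\binom kj\frac{\binom lj}{\binom nj}\le\Big(1+\frac ln\Big)^k\le e^{kl/n}\le e^{n\rho(S_K)^2}.$$
Lemma 6 with $F=W\ln2$, followed by Lemma 5, yields
$$\mathbb E\,W\le m+\frac{2n}{K^2\ln2}\le m+\frac{3n}{K^2}.$$
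Therefore $\mathbb E\,h_Q(\pi)\le Km+3n/K=\sqrt{12mn}$. $\square$

For the upper bound, let $M^k(U)$ be the convex hull of the matchings of $K_{n,n}$ with at most $k$ edges, all inside the vertex set $U$. We build it by the divide-and-color method [14].

**Lemma 16.** *If $n\ge2$ and $k$ is a power of two, then $d(M^k(U))=O(k+\log n)$ for every $U$.*

*Proof.* The polytope $M^1(U)$ has at most $n^2+1$ vertices. Put $\ell=\ln(n^2+1)$. There are at most $e^{2k\ell}$ matchings with at most $2k$ edges. Split each of them into two parts with at most $k$ edges. A uniformly random vertex set $X$ contains all the vertices of the first part and none of the second with probability at least $2^{-4k}$. By the union bound, some family $\mathcal F$ of at most $\lceil2^{4k}\cdot2k\ell\rceil$ sets contains such an $X$ for every one of these matchings. Then
$$M^{2k}(U)=\operatorname{conv}\bigcup_{X\in\mathcal F}\big(M^k(U\cap X)+M^k(U\setminus X)\big).$$
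So doubling $k$ costs depth $O(k)+\log_2\ell$. In total, the depth is $O(\log n+k+\log k\log\ell)$. Finally, $\log k\log\ell\le\log^2k+\log^2\ell=O(k+\log n)$. $\square$

It remains to sample vertices. A trade-off of the same shape $n/\alpha^2$ appears in the estimation of matching size in graph streams [3].

**Theorem 17.** *Let $n\ge2$ and $\alpha\ge1$, and let $P$ be $B_n$ or $M_n$. Then*
$$\frac n{12\alpha^2}\le d_\alpha(P)\le O\Big(\frac n{\alpha^2}+\log n\Big),$$
*with an absolute constant in the upper bound. In particular, $d(B_n)=\Theta(n)$.*

*Proof.* An $\alpha$-approximation $Q$ of $P$ is not a point, lies in $M_n$, and satisfies $h_Q(\pi)\ge n/\alpha$ for every perfect matching $\pi$, by Proposition 3. Theorem 15 gives the lower bound.

Lemma 16 with $n\le k<2n$ gives $d(B_n)\le d(M_n)=O(n)$, which settles the upper bound for $\alpha<8$. For $\alpha\ge8$, put $p=4/\alpha$, and let $k\ge1$ be the least power of two with $k\ge2np^2$. Let $U$ contain each vertex independently with probability $p$, and set
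$$Q=p^{-1}\,\mathbb E\,M^k(U).$$
Its depth is $O(n/\alpha^2+\log n)$. Each vertex lies in $U$ with probability $p$, so $Q\subset M_n$.

Given a matching $\mu$, select from $M^k(U)$ the part of $\mu$ inside $U$ if it has at most $k$ edges, and select $0$ otherwise. By symmetry, the resulting point of $Q$ is a multiple of $\mu$. An edge of $\mu$ lies inside $U$ with probability $p^2$. By Markov's inequality, the probability that at least $k$ of the other edges do so is at most $np^2/k\le1/2$. The multiplier is therefore at least $p/2=2/\alpha$. Since $0\in Q$, we get $(2/\alpha)M_n\subset Q$, which settles the case $P=M_n$.

For $B_n$, view $z$ as a matrix with row sums $u_i$, column sums $v_j$ and total $\sigma$. Define the affine map
$$\varphi(z)_{ij}=\frac1n+\frac12\Big(z_{ij}-\frac{u_i}n-\frac{v_j}n+\frac\sigma{n^2}\Big).$$
All row and column sums of $\varphi(z)$ equal $1$, and $\varphi(z)\ge0$ for $z\in M_n$. Hence $\varphi(Q)\subset B_n$. If $J$ is the matrix with all entries $1/n$, then $\varphi(2y/\alpha)=J+(y-J)/\alpha$ for $y\in B_n$. So $B_n\subset\alpha\varphi(Q)+(1-\alpha)J$, and $d(\varphi(Q))\le d(Q)$. $\square$

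Every $0/1$-polytope in $\mathbb R^N$ has depth at most $N$, by counting vertices. Our last result shows that this bound has the right order even for polytopes with few facets, and even when any constant ratio is allowed.

**Theorem 18.** *For every $\alpha\ge1$ and infinitely many $N$, there is a $0/1$-polytope $P\subset\mathbb R^N$ with at most $2N$ facets and $d_\alpha(P)=\Omega(N/\alpha^4)$.*

*Proof.* Let $D=\lceil(32\alpha)^2\rceil$. By [15], there are infinitely many $D$-regular bipartite graphs in which every adjacency eigenvalue except the largest is at most $2\sqrt D$. Take one, with vertex set $V$ and $N=D|V|/2$ edges. Its matching polytope $P$ has at most $N+|V|\le2N$ facets. By the eigenvalue bound, a vertex set $S$ spans at most a fraction $\rho(S)^2+2\rho(S)/\sqrt D$ of the edges.

Let $Q$ be an $\alpha$-approximation of depth $m$, and take its game with $K=\sqrt D$. Let $\xi$ be a uniformly random edge and $x_\xi=1_\xi$. Put $\Phi(\xi,\gamma)=K$ if both ends of $\xi$ lie in $S_K$, and $\Phi(\xi,\gamma)=0$ otherwise. Condition (i) of Proposition 7 is (5), and Lemma 5 gives (ii) with $\beta=4/\sqrt D$.

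Among $q=\lceil|V|/8\rceil$ independent random edges, each is disjoint from all the others with probability at least $1/2$. Propositions 3 and 7, with $\eta=1$, therefore give
$$\frac q{2\alpha}\le\frac{8q}{\sqrt D}+m\sqrt D\le\frac q{4\alpha}+m\sqrt D.$$
Hence $m\ge N/(16\alpha D^{3/2})$. $\square$

## 4 Concluding remarks

For every problem covered by Theorem 12, networks of depth $o(n)$ and unlimited width reach no better limiting ratio than networks of logarithmic depth. Since two hidden ReLU layers compute each of these optimal values exactly, subtraction makes the difference between constant and linear depth. For assignments, this gap persists under every constant approximation ratio.

The lower bounds also hold for networks with biases, including input convex ReLU networks. Suppose such a network $g$ satisfies $h_P/\alpha\le g\le h_P$ everywhere. Setting its biases to zero gives $\lim_{\lambda\to\infty}g(\lambda x)/\lambda$, a support function that satisfies the same inequalities and has no greater depth.

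Several questions remain open. Theorem 12 says nothing at $\alpha=\alpha^*$, and we do not know the threshold for planar graphs. For $B_n$, the bounds of Theorem 17 do not meet when $\alpha$ is much larger than $\sqrt{n/\log n}$. Finally, our results concern multiplicative error. They do not decide whether linear depth is needed to approximate $h_{B_n}$ on the unit cube within additive error $\varepsilon n$.
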